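# Nonparametric Hamiltonian Monte Carlo Converges for Generic Step Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonparametric Hamiltonian Monte Carlo (NP-HMC) samples the posterior of a probabilistic program whose number of random choices is unbounded. Its known convergence theorem needs a small step size, a density bounded away from zero, and a bounded Lipschitz log-gradient. This paper removes all these requirements for densities that are analytic on each branch of the program. Outside a countable set of step sizes, NP-HMC converges in total variation from every starting trace, for every number of leapfrog steps. Countability is best possible. Without analyticity, we obtain an explicit small-step theorem that drops the lower bound and needs Lipschitz continuity on one ball only. In fixed dimension, we show that standard HMC is ergodic for almost every step size for any $C^2$ potential, with no growth or global Lipschitz condition.

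## 1. Introduction

A program in a universal probabilistic programming language may branch on random values and recurse. Its posterior therefore lives on traces of varying, possibly unbounded, length. Mak, Zaiser and Ong (2021), henceforth MZO, extended Hamiltonian Monte Carlo (HMC) to such posteriors. Their NP-HMC algorithm adds coordinates to the state whenever the simulated particle enters a branch that needs more samples.

However, their convergence theorem is much less general than their algorithm. Its hypotheses exclude a Gaussian observation whose mean is a Gaussian sample, and they exclude gradients that jump at a conditional. Some restriction is necessary: even for a Gaussian target, certain step sizes make the end of the trajectory independent of the momentum. In fixed dimension, this *resonance* is usually ruled out by global bounds on the potential.

In this paper we show that resonance is exceptional for a geometric reason that needs no such bounds. We deduce that NP-HMC converges for all but countably many step sizes on a large class of programs (Thm. 5), including every model studied by MZO. We also weaken the hypotheses of their small-step theorem (Thm. 6). Finally, we prove ergodicity of standard HMC at almost every step size for all $C^2$ potentials (Thm. 7). The closest earlier result of this form concerns perturbations of a Gaussian (Durmus et al., 2023).

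**Notation.** The space of traces is the disjoint union $\mathbb T=\bigcup_{n\ge1}\mathbb R^n$. Its measure $\mu$ has the standard normal density $\varphi_n$ on each $\mathbb R^n$. We give $\mathbb X=\mathbb R^{\mathbb N}$ the product topology and write $x^{1..n}$ for the first $n$ coordinates of $x$. The law of an i.i.d. $\mathcal N(0,\sigma^2)$ sequence is $\gamma_\sigma$, and $\gamma=\gamma_1$. For measures, $\|\rho-\rho'\|=\sup_B|\rho(B)-\rho'(B)|$. Analytic means real analytic.

## 2. Tree Representable Functions

Let $w:\mathbb T\to[0,\infty)$ be measurable, with support $\mathsf{Supp}(w)=\{w>0\}$. Following MZO, $w$ is ***tree representable*** (TR) if no supported trace has a supported proper prefix. A sequence $x$ then has at most one supported prefix. We denote it by $[x]$ and its length by $\tau(x)$, and set $\tau(x)=\infty$ if there is none.

**Example 1** (Working). The running example of MZO draws $q_1$, adds further normal samples until their sum reaches $q_1$, and observes the sum under $\mathcal N(q_1,1)$. A run of length $n$ has weight $\varphi_1(q_2+\dots+q_n-q_1)$. The weight is discontinuous across branches, but the formula for each branch is analytic on all of $\mathbb R^n$.

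**Definition 2.** A TR function $w$ is ***branchwise analytic*** if $\mathsf{Supp}(w)$ is covered, up to a null set, by countably many open ***pieces*** $A_j\subseteq\mathsf{Supp}(w)\cap\mathbb R^{n_j}$ on which $w$ is $C^1$ and
$$\nabla\log w=g_j/h_j .$$
Here $g_j:\mathbb R^{n_j}\to\mathbb R^{n_j}$ and $h_j:\mathbb R^{n_j}\to\mathbb R$ are analytic, and $h_j$ has no zero in $A_j$.

The pieces may have any shape, and their formulas need not be related. Every program built from sampling, scoring, branching, recursion and total analytic primitives has a branchwise analytic density (Prop. 10 in App. A).

## 3. Nonparametric HMC

The target distribution is $\nu(B)=Z^{-1}\int_Bw\,\mathrm d\mu$, where $Z=\int w\,\mathrm d\mu$.

**Assumption.** Throughout, $w$ is TR and satisfies the three standing assumptions of MZO, in the following form.

1. $0<Z<\infty$.
2. $w$ is $C^1$ on an open set $A\subseteq\mathsf{Supp}(w)$ such that $\mathsf{Supp}(w)\setminus A$ is null. We take the largest such $A$.
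3. For every $\sigma\ge1$, we have $\tau(x)<\infty$ for $\gamma_\sigma$-almost every $x$.

**Proposal step.** If $[x]\in A$, the ***force*** $F(x)\in\mathbb X$ is $\nabla\log w([x])$ followed by zeros. If $[x]\in\mathsf{Supp}(w)\setminus A$, any fixed measurable function of $[x]$ of the same length may replace the gradient. If $\tau(x)=\infty$, put $F(x)=0$.

Fix a step size $\epsilon>0$ and a number of steps $L\ge1$. One iteration from $a\in\mathsf{Supp}(w)$ runs as follows.

1. Draw $p\sim\gamma$, and extend $a$ to $x_0\in\mathbb X$ by independent standard normal samples.
2. Compute $x_1,\dots,x_L$ from
$$x_1=x_0+\epsilon p+\tfrac{\epsilon^2}2F(x_0),\qquad x_{k+1}=2x_k-x_{k-1}+\epsilon^2F(x_k),\tag{1}$$
and put $p'=(x_L-x_{L-1})/\epsilon+\frac\epsilon2F(x_L)$.
3. Let $N=\max_{0\le k\le L}\tau(x_k)$. If $N=\infty$, the iteration ***diverges***. Otherwise return $[x_L]$ with probability
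$$\min\Big\{1,\ \frac{w([x_L])\,\varphi_N(x_L^{1..N})\,\varphi_N(p'^{\,1..N})}{w(a)\,\varphi_N(x_0^{1..N})\,\varphi_N(p^{1..N})}\Big\},\tag{2}$$
and return $a$ with the remaining probability.

This is Alg. 1 of MZO with the random numbers drawn in advance. Indeed, (1) is the leapfrog scheme with the momenta eliminated. A coordinate that has not yet been read feels no force, so at step $k$ it agrees with $x_0+k\epsilon p$. That is the value their subroutine $\mathsf{extend}$ assigns at time $k\epsilon$.

Let $Q$ be the transition kernel on $\mathsf{Supp}(w)$, with divergence counted as rejection. Note that (2) is always positive.

*Remark 3.* (i) MZO leave the measure in Assumption 3 implicit and use the assumption to make $\mathsf{extend}$ terminate. At time $t$ that subroutine produces coordinates of variance $1+t^2$, and the measures $\gamma_\sigma$ are mutually singular. This is why we state the assumption for all $\sigma\ge1$.

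(ii) Our proofs remain valid if the force is $\nabla V$ for another function $V$ with the regularity required of $\log w$. Standard HMC for a density proportional to $e^{-U}$ on $\mathbb R^d$ is the case $w=e^{-U}/\varphi_d$, $V=-U$.

## 4. Correctness

We state the results here and prove them in App. B and App. C. The chain ***converges from*** $a$ if $\|Q^m(a,\cdot)-\nu\|\to0$.

**Invariant distribution.** Invariance of $\nu$ is due to MZO. We use it in the following form.

**Lemma 4.** *For all $\epsilon$ and $L$, the kernel $Q$ is reversible with respect to $\nu$. If $a\sim\nu$, then almost surely $[x_0],\dots,[x_L]$ exist and lie in $A$.*

**Convergence.** MZO prove convergence for sufficiently small $\epsilon$ under four further conditions:

- (C1) $w$ is $C^1$ on a non-null set with null boundary;
- (C2) $w$ is bounded away from zero on its support;
- (C3) the force is uniformly bounded on the set in (C1);
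- (C4) in each dimension, the force is Lipschitz on that set.

Our main theorem has no quantitative hypothesis on $w$ and no bound on $\epsilon$ or $L$.

**Theorem 5.** *Let $w$ be branchwise analytic. There is a countable set $\mathcal E\subset(0,\infty)$ such that for every $\epsilon\notin\mathcal E$, every $L\ge1$ and every $a\in\mathsf{Supp}(w)$, the iteration from $a$ almost surely does not diverge, and the chain converges from $a$.*

The next theorem covers densities that are not branchwise analytic.

**Theorem 6.** *Suppose $\nabla\log w$ is Lipschitz on some open ball of radius $R$ in $A\cap\mathbb R^n$, and $|F(x)^{1..n}|\le M$ whenever $[x]\in A$. If $(L\epsilon)^2M<R$, the chain converges from $\nu$-almost every trace.*

In fixed dimension, two continuous derivatives suffice.

**Theorem 7.** *Let $U\in C^2(\mathbb R^d)$ with $e^{-U}$ integrable. For Lebesgue-almost every $\epsilon>0$ and every $L\ge1$, standard HMC converges from almost every point. If $U$ is analytic, it converges from every point for all but countably many $\epsilon$.*

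*Remark 8.* The proof of MZO takes the set in (C1) to have full measure and the bound in (C3) to be independent of the dimension. So understood, (C1), (C3) and (C4) imply the hypotheses of Thm. 6 for all small $\epsilon$. Thus Thm. 6 removes (C2) and confines (C4) to one ball.

MZO phrase convergence for every starting point. The theorem of Tierney (1994) that they invoke gives almost every starting point unless the chain is Harris recurrent, which they do not verify. Under the hypotheses of Thm. 6, exceptional starting points do occur (Prop. 9).

**Idea.** Suppose that, from some starting point, the endpoint of the trajectory is a degenerate function of the momentum. Then the final velocity can move along a straight line while both endpoints stay fixed. If the degeneracy persists as $\epsilon$ varies, differentiating the discrete action shows that the kinetic part of the action, up to a boundary term, is affine along this line. But it grows at least quadratically with the final velocity, a contradiction. So for generic $\epsilon$, neighbouring traces can move to a common open set. A connectedness argument in $\mathbb X$ then joins all branches of the program.

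## 5. Examples

**Working example.** Ex. 1 is branchwise analytic. It satisfies Assumption 3 because a centred Gaussian random walk is almost surely unbounded above. Hence Thm. 5 applies. Both (C2) and (C3) fail on the branch $q_1\le0$, where $w=\varphi_1(q_1)$.

**Geometric distribution, random walk and mixture models.** Thm. 5 also applies to the four benchmark models of MZO. With $\Phi$ the normal distribution function, uniform and $\mathrm{Beta}(1,\alpha)$ variables are the analytic functions $\Phi(q)$ and $1-(1-\Phi(q))^{1/\alpha}$ of a normal sample. Poisson variables and absolute values are computed by branching. On each branch the likelihood is then given by an analytic formula, and it is uniformly bounded.

Assumption 3 holds as well. For every $\sigma$, almost surely the coin eventually succeeds, the walker reaches its distance cut-off, the number of mixture components is finite, and the stick falls below its threshold. In the random walk, the absolute value makes the force jump, so (C4) fails.

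**Standard HMC.** Thm. 7 covers $U(q)=|q|^4$ and funnels such as $U(s,t)=s^2/2+e^{-s}t^2/2+s/2$. Neither has a globally Lipschitz gradient.

**Exceptional step sizes.** Take $w(q)=e^{-q^2/2}$ on $\mathbb R$, $L\ge2$ and $\epsilon=2\sin(\pi/2L)$. Then (1) reads $x_{k+1}=2\cos(\pi/L)x_k-x_{k-1}$ in the first coordinate, so the proposal is always $-a$. This familiar resonance shows that $\mathcal E$ can be non-empty. In fact no restriction beyond countability is possible, as we prove in App. D.

**Proposition 9.** *For any sequence $\epsilon_1,\epsilon_2,\ldots>0$ there is a branchwise analytic $w$ with support $\mathbb R$ such that, for $L=2$ and each $j$, the chain with step size $\epsilon_j$ fails to converge from some point. Moreover, $w$ satisfies the hypotheses of Thm. 6 for all $\epsilon$ and $L$.*

## 6. Related Work and Conclusion

The closest work is the convergence theorem of MZO. It adapts Cancès, Legoll and Stoltz (2007), who join two points by minimising the discrete action and then use the fact that Lipschitz maps preserve null sets. We use the same action, and we borrow the null-set argument for Thm. 6. Drawing all random numbers in advance follows the auxiliary algorithm of MZO.

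Mak, Zaiser and Ong (2022) extend the construction and its invariance proof to involutive samplers. Crăciun et al. (2026) develop other HMC variants on lazily evaluated infinite sequences, with piecewise analytic likelihoods in the style of Lee et al. (2020). Def. 2 is more restrictive than that notion, since each formula must extend beyond its piece. We know of no later improvement of the convergence theorem for NP-HMC.

In fixed dimension, resonance is commonly avoided by randomising $\epsilon$ or $L$ (Mackenzie, 1989; Neal, 2011). Livingstone et al. (2019) obtain irreducibility when $L=1$ has positive probability. For fixed $L$, Durmus, Moulines and Saksman (2020) assume a globally Lipschitz gradient, together with either sublinear growth of the gradient or a short trajectory.

Durmus et al. (2023) prove ergodicity for almost every step size for perturbations of a Gaussian. They also use analyticity to prove irreducibility of the No-U-Turn Sampler. Their work and its sequel (Gruffaz et al., 2026) retain a global Lipschitz assumption. Thm. 7 needs neither that assumption nor a tail condition. Unlike these papers, it does not identify the good step sizes or give a rate.

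The flatness and completeness of degenerate fibres (Lem. 11 and the smooth case of Lem. 13) adapt a classical argument of Chern and Lashof (1957) and Hartman and Nirenberg (1959). The new step is to combine it with variation of the step size.

### Conclusion

For branchwise analytic programs, NP-HMC converges from every trace at all but countably many step sizes. We do not know whether almost every step size works for every piecewise $C^2$ density with unbounded force. Our results concern the leapfrog algorithm, and do not cover the reflective, discontinuous or trimmed variants of MZO.

# Appendix

## A. Statistical PCF

We use the language SPCF from App. A of MZO, where its weight functions are shown to be TR. The argument below is symbolic execution, as in Mak, Ong, Paquet and Wagner (2021).

**Proposition 10.** *Suppose a closed SPCF term draws at least one sample and its primitives are total analytic functions. Then its weight function satisfies Assumption 2 and is branchwise analytic.*

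*Proof.* Group the terminating runs by the finite sequence of outcomes of their conditionals. There are countably many groups. Within a group the reduction steps agree up to numerical values. So the number $n$ of samples is fixed, and every guard $c_i$ and score argument $s_i$ is an analytic function on $\mathbb R^n$.

The traces of the group are defined by finitely many conditions $c_i\le0$, $c_i>0$ and $s_i>0$. Discard the conditions $c_i\le0$ with $c_i\equiv0$, and make the others strict. A non-zero analytic function on $\mathbb R^n$ has a null zero set, so this removes a null set and leaves an open piece. On it, $w$ equals $h=\prod_is_i$, and we take $g=\nabla h$. ∎

The proof also allows partial primitives, such as division and logarithm, provided the resulting guards and scores are analytic on all of $\mathbb R^n$.

## B. Resonance of the Leapfrog Integrator

### B.1. The Discrete Action

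Fix $N\ge1$ and $\ell\ge2$. For $1\le i<\ell$, let $\Omega_i\subseteq\mathbb R^N$ be open and let $V_i\in C^2(\Omega_i)$. Write $\lambda=\epsilon^{-2}$. Given $x\in\mathbb R^N$ and $\theta=(b,\lambda)$, define
$$q_0=b,\qquad q_1=x,\qquad q_{i+1}=2q_i-q_{i-1}+\lambda^{-1}\nabla V_i(q_i).\tag{3}$$
Let $\mathcal G$ be the open set of pairs $(x,\theta)$ for which $q_i\in\Omega_i$ for all $1\le i<\ell$. On $\mathcal G$ put
$$v_i=q_i-q_{i-1},\qquad y=q_\ell,\qquad v=v_\ell,\qquad J=\partial y/\partial x,$$
$$K=\tfrac12\sum_{i=1}^\ell|v_i|^2,\qquad S=\lambda K+\sum_{i=1}^{\ell-1}V_i(q_i).$$
The functions $q_i$, $K$ and $S$ are $C^1$. By (3), the coefficient $\lambda(v_i-v_{i+1})+\nabla V_i(q_i)$ of each interior $\mathrm dq_i$ in $\mathrm dS$ vanishes. Hence
$$\mathrm dS=\lambda\,v\cdot\mathrm dy-\lambda\,v_1\cdot\mathrm db+K\,\mathrm d\lambda.\tag{4}$$
Since (3) can be solved backwards, $x\mapsto(y,v)$ is an embedding for fixed $\theta$.

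We work on a product $W\times\Theta\subseteq\mathcal G$, in one of two cases.

- **Analytic case.** On $\Omega_i$ we have $\nabla V_i=g_i/h_i$ and $h_i\ne0$, where $g_i$ and $h_i$ are analytic on $\mathbb R^N$. The sets $W$ and $\Theta$ are open balls.
- **Smooth case.** Every $\Omega_i$ equals $\mathbb R^N$, and $W=\mathbb R^N$, $\Theta=\mathbb R^N\times(0,\infty)$.

For $0\le r<N$, the ***resonant set***
$$\mathcal R_r=\{\theta\in\Theta:\operatorname{rank}J(x,\theta)\le r\text{ for all }x\in W\}$$
is closed in $\Theta$. Put $\mathcal R_{-1}=\emptyset$.

### B.2. Varying the Step Size

In this subsection fix $r<N$ and $\theta_0=(b_0,\lambda_0)\in\mathcal R_r\setminus\mathcal R_{r-1}$.

**Lemma 11.** *Suppose $\bar x\in W$ and $J(\bar x,\theta_0)$ has rank $r$. Then $y(\cdot,\theta_0)$ is a submersion from a neighbourhood of $\bar x$ onto an $r$-dimensional $C^1$ submanifold $\mathcal M$. On the fibre over each $y\in\mathcal M$, the map $v$ is a local diffeomorphism into an affine space parallel to $(T_y\mathcal M)^\perp$.*

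*Proof.* The rank is maximal at $\bar x$, so it is constant nearby. The constant rank theorem gives $\mathcal M$ and a neighbourhood with connected fibres of dimension $N-r$.

At fixed $\theta_0$, (4) reads $\mathrm dS=\lambda_0v\cdot\mathrm dy$. So $S$ is constant on fibres and equals $s\circ y$ for some $s\in C^1(\mathcal M)$. Consequently $\lambda_0v\cdot\xi=\mathrm ds_y(\xi)$ for all $\xi\in T_y\mathcal M$. This confines $v$, on each fibre, to an affine space parallel to $(T_y\mathcal M)^\perp$. That space has dimension $N-r$, and $v$ is an immersion on the fibre because $(y,v)$ is an embedding. ∎

A ***flat segment*** is a $C^1$ curve $x(t)$ in $W$, defined on an open interval containing $0$, along which, at $\theta_0$,
$$\operatorname{rank}J=r,\qquad y=\bar y,\qquad v=\bar v+tu,$$
where $\bar y$, $\bar v$ and the unit vector $u$ are fixed. By Lem. 11, one passes through every point of rank $r$, for every unit normal $u$.

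**Lemma 12.** *Suppose $\theta_j=(b_j,\lambda_j)\in\mathcal R_r$ tends to $\theta_0$, with $\lambda_j\ne\lambda_0$ and $(b_j-b_0)/(\lambda_j-\lambda_0)\to\beta$. Then $E=K-\lambda_0\,\beta\cdot v_1$ is an affine function of $t$ along every flat segment.*

*Proof.* It suffices to argue near each parameter value $t_0$. Choose $r$ components $y^I$ of $y$ and $r$ coordinates of $x$ that give an invertible submatrix of $J(x(t_0),\theta_0)$. Keep the other coordinates equal to those of $x(t)$. The implicit function theorem gives a $C^1$ map $x(t,\theta)$ near $(t_0,\theta_0)$ with
$$x(t,\theta_0)=x(t),\qquad y^I(x(t,\theta),\theta)=\bar y^I.$$
(If $r=0$, take $x(t,\theta)=x(t)$.)

Let $\theta\in\mathcal R_r$ be close to $\theta_0$. The rows of $J$ indexed by $I$ are independent, so they span its row space. They annihilate $\partial_tx$, and hence $J\,\partial_tx=0$. Thus $y(x(t,\theta),\theta)$ does not depend on $t$. By (4), neither does $S(x(t,\theta),\theta)$.

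Let $\dot y$ and $\dot S$ be the derivatives of these two functions in $\theta$, at $\theta_0$, in the direction $(\beta,1)$. They are limits of difference quotients along $\theta_j$, so they do not depend on $t$ either. Now (4) gives
$$\dot S=\lambda_0(\bar v+tu)\cdot\dot y+E(t),$$
so $E$ is affine. ∎

**Lemma 13.** *For every $\eta>0$, all $(b,\lambda)\in\mathcal R_r$ sufficiently close to $\theta_0$ satisfy $|\lambda-\lambda_0|\le\eta|b-b_0|$.*

*Proof.* If not, passing to a subsequence gives $\theta_j$ and $\beta$ as in Lem. 12. Take a flat segment. Along it $E$ is affine, while
$$E=\tfrac12|v_1-\lambda_0\beta|^2+\tfrac12\sum_{i=2}^\ell|v_i|^2-\tfrac12\lambda_0^2|\beta|^2\ \ge\ \tfrac12|\bar v+tu|^2-\tfrac12\lambda_0^2|\beta|^2.\tag{5}$$
An affine function cannot satisfy (5) for all $t\ge0$. We obtain a contradiction by continuing both facts to the whole half-line.

*Analytic case.* We have $q_\ell=\bar y$ and $q_{\ell-1}=\bar y-\bar v-tu$. Solving (3) backwards shows that all $q_i(t)$ are analytic near $0$ and satisfy
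$$\lambda_0\,h_i(q_i)\,(q_{i-1}-2q_i+q_{i+1})=g_i(q_i),\qquad1\le i<\ell.\tag{6}$$
Let $[0,t^*)$ be the largest interval to which all $q_i$ continue analytically. We do not require them to stay in $\Omega_i$. By the identity theorem, (5) and (6) hold on this interval, and $E$ remains affine.

Suppose $t^*<\infty$. Then $E$ is bounded on $[0,t^*)$. By (5) all $v_i$ are bounded, and hence so are all $q_i$. The functions $q_\ell$ and $q_{\ell-1}$ continue past $t^*$.

Assume that $q_{i+1}$ and $q_i$ continue past $t^*$. The analytic function $h_i(q_i(t))$ is non-zero at $t=0$, so it does not vanish identically near $t^*$. By (6), $q_{i-1}$ agrees to the left of $t^*$ with a function meromorphic at $t^*$. It is bounded there, so the singularity is removable. By descending induction all $q_i$ continue past $t^*$, which is impossible. Hence $t^*=\infty$.

*Smooth case.* The set $\Lambda=\{(y,v)(x,\theta_0):x\in\mathbb R^N\}$ is the image of $\{b_0\}\times\mathbb R^N$ under a $C^1$ diffeomorphism of $\mathbb R^{2N}$. It is therefore a closed $C^1$ submanifold. The rank of $J$ is the rank of the projection $\pi(y,v)=y$ on $\Lambda$.

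Put $z_t=(\bar y,\bar v+tu)$. Let $[0,t^*)$ be the largest interval on which $z_t$ is a point of $\Lambda$ of rank $r$. By Lem. 12 it suffices to prove $t^*=\infty$, so suppose $t^*<\infty$.

For $t<t^*$, Lem. 11 shows that $\pi$ maps a neighbourhood of $z_t$ in $\Lambda$ submersively onto a manifold through $\bar y$. Submersions are open, so the germ of this manifold at $\bar y$ is locally constant in $t$. It is therefore the germ of one manifold $\mathcal M$.

Choose local $C^1$ sections $(y,\alpha(y))$ and $(y,\alpha'(y))$ of $\pi$ over $\mathcal M$ through $z_0$ and $z_{t_1}$, where $t_1>0$ is small. By Lem. 11, $\omega=(\alpha'-\alpha)/t_1$ is a normal field on $\mathcal M$, and $\omega(\bar y)=u$. Extend it to a $C^1$ map near $\bar y$ in $\mathbb R^N$. By Lem. 11 again, the vector field $(0,\omega(y))$ is tangent to $\Lambda$ near each $z_t$ with $t<t^*$.

Following its flow, we find for each $t<t^*$ that $(y,\alpha(y)+t\omega(y))\in\Lambda$ for all $y\in\mathcal M$ near $\bar y$. Differentiating in $y$ gives
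$$\big(\xi,\ \mathrm D\alpha(\bar y)\xi+t\,\mathrm D\omega(\bar y)\xi\big)\in T_{z_t}\Lambda\qquad\text{for all }\xi\in T_{\bar y}\mathcal M.$$
Since $\Lambda$ is closed and $C^1$, we have $z_{t^*}\in\Lambda$, and this inclusion persists at $t^*$. So $\pi(T_{z_{t^*}}\Lambda)$ contains $T_{\bar y}\mathcal M$. The two spaces are equal, because the rank is at most $r$. Thus $z_{t^*}$ has rank $r$ and $u$ is still normal. Lem. 11 continues the segment past $t^*$, a contradiction. ∎

### B.3. Exceptional Step Sizes

We use two standard facts.

- The zero set of an analytic function on an open subset of Euclidean space is a countable union of connected analytic submanifolds (Bierstone and Milman, 1988, §2).
- For Lipschitz $\psi:\mathbb R^N\to\mathbb R$ and measurable $\Gamma$, we have $\int\mathcal H^{N-1}(\Gamma\cap\psi^{-1}(\lambda))\,\mathrm d\lambda=\int_\Gamma|\nabla\psi|$, where $\mathcal H^{N-1}$ is Hausdorff measure. This is the coarea formula (Federer, 1969, 3.2.11).

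**Proposition 14.** *In the analytic case, the following holds for all but countably many $\lambda$. For every $b$, the matrix $J(x,b,\lambda)$ is invertible for almost every $x$ with $(x,b,\lambda)\in\mathcal G$.*

*Proof.* Countably many products of balls $W\times\Theta$ cover $\mathcal G$, so it suffices to treat one. There $J$ is analytic. Integrate the sum of the squares of its $(r+1)$-minors over a closed ball in $W$. The result is an analytic function of $\theta$ with zero set $\mathcal R_r$. So $\mathcal R_r$ is a countable union of connected analytic submanifolds $\Sigma$.

We show by induction on $r\ge-1$ that $\lambda$ takes countably many values on $\mathcal R_r$. Suppose $\lambda$ is not constant on some $\Sigma$. Then $\mathrm d\lambda\ne0$ on a non-empty open subset of $\Sigma$. Through each point of this subset passes a $C^1$ curve in $\Sigma$ parametrised by $\lambda$. By Lem. 13, the subset lies in $\mathcal R_{r-1}$. So $\lambda$ takes an interval of values on $\mathcal R_{r-1}$, contrary to the induction hypothesis.

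Finally, if $\theta\notin\mathcal R_{N-1}$, then $\det J(\cdot,\theta)$ is a non-zero analytic function on $W$, so its zero set is null. ∎

**Proposition 15.** *In the smooth case, let $Y_\lambda$ be the set of $b$ such that $J(x,b,\lambda)$ is invertible for some $x$. For almost every $\lambda$, the set $Y_\lambda$ is connected and has null complement.*

*Proof.* Fix $r<N$. Let $T_k$ consist of those $(b,\lambda)\in\mathcal R_r\setminus\mathcal R_{r-1}$ such that $|\lambda'-\lambda|\le|b'-b|$ for all $(b',\lambda')\in\mathcal R_r$ at distance less than $1/k$. These sets are relatively closed in the $\sigma$-compact set $\mathcal R_r\setminus\mathcal R_{r-1}$, and they cover it by Lem. 13.

Write each $T_k$ as a countable union of compact sets of diameter less than $1/k$. Each of these is the graph $\lambda=\psi(b)$ of a $1$-Lipschitz function on a compact set $\Gamma$. Extend $\psi$ to a Lipschitz function on $\mathbb R^N$.

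By Lem. 13, $\nabla\psi=0$ at every density point of $\Gamma$ where $\psi$ is differentiable, and so almost everywhere on $\Gamma$. The coarea formula gives $\mathcal H^{N-1}(\Gamma\cap\psi^{-1}(\lambda))=0$ for almost every $\lambda$. Taking the union over all graphs and all $r$, the closed set $\mathbb R^N\setminus Y_\lambda$ is $\mathcal H^{N-1}$-null for almost every $\lambda$.

Such a set is Lebesgue-null, and it is empty if $N=1$. If $N\ge2$, take two points of $Y_\lambda$ and small balls around them inside $Y_\lambda$. The orthogonal projection of $\mathbb R^N\setminus Y_\lambda$ along the line through the two points is null. Hence some parallel segment joins the balls within $Y_\lambda$. ∎

## C. Proof of Correctness

### C.1. Invariant Distribution

*Proof of Lem. 4.* On $\mathbb R^N$, use the force determined by the supported prefix, and force zero where there is none. Let $\Psi_N$ consist of $L$ leapfrog steps with this force, followed by negation of the momentum. Each leapfrog step is a composition of measurable shears, so it preserves Lebesgue measure by Fubini's theorem. Moreover, $\Psi_N$ is an involution that reverses the sequence of positions.

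If $\tau(x_i)\le N$ for all $i<k$, then the first $N$ coordinates of $x_0,\dots,x_k$ follow this $N$-dimensional scheme, and the others move freely. So the event $\max_k\tau(x_k)=N$ has the form $(x_0^{1..N},p^{1..N})\in\mathbb S_N$, where $\Psi_N(\mathbb S_N)=\mathbb S_N$.

Let $a\sim\nu$. Then $x_0$ has density $w([x])/Z$ with respect to $\gamma$. Put $\zeta_N(q,p)=w([q])\varphi_N(q)\varphi_N(p)/Z$. The probability of an accepted move from $B$ to $B'$ is
$$\sum_N\int_{\mathbb S_N}\mathbf 1_B([x_0])\,\mathbf 1_{B'}([x_L])\,\min\{\zeta_N(z),\zeta_N(\Psi_Nz)\}\,\mathrm dz.$$
The substitution $z\mapsto\Psi_Nz$ exchanges $B$ and $B'$. The contribution of rejections is also symmetric, so $Q$ is reversible.

For the second claim we may assume $(x_0,p)\sim\gamma\otimes\gamma$, by absolute continuity. Assumptions 2 and 3 give $\gamma_\sigma([x]\in A)=1$ for $\sigma\ge1$, which settles $k=0$.

For $k\ge1$, consider the event that $\tau(x_i)\le N$ for all $i<k$. It depends only on the first $N$ coordinates of $(x_0,p)$. On it, $x_k^{1..N}$ has an absolutely continuous law, by volume preservation. The other coordinates of $x_k$ are independent of these and are i.i.d. $\mathcal N(0,\sigma^2)$, with $\sigma^2=1+k^2\epsilon^2$. So $[x_k]\in A$ almost surely on this event. Let $N\to\infty$ and use induction on $k$. ∎

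### C.2. A Convergence Criterion

Call $f\in L^2(\nu)$ ***rigid*** if $Qf=\kappa f$ for some $\kappa\in\{1,-1\}$. Expanding the square gives $\iint(f(a')-\kappa f(a))^2\,Q(a,\mathrm da')\,\nu(\mathrm da)=0$. Therefore
$$f=\kappa f(a)\quad Q(a,\cdot)\text{-almost surely, for }\nu\text{-almost every }a.\tag{7}$$
Let $s_m(a)$ be the mass of the $\nu$-singular part of $Q^m(a,\cdot)$. Let $\Delta(a)$ be the limit of the non-increasing sequence $\|Q^m(a,\cdot)-\nu\|$. The next lemma is a standard argument for reversible chains.

**Lemma 16.** *Suppose every rigid function is almost everywhere constant. Then $\Delta(a)\le s_m(a)$ for all $a$ and $m$. If also $s_1<1$ on a set of positive measure, then $\Delta=0$ almost everywhere.*

*Proof.* The operator $Q$ is a self-adjoint contraction with no eigenvalue $\pm1$ on the orthogonal complement of the constants. By the spectral theorem, $Q^mf\to\int f\,\mathrm d\nu$ in $L^2(\nu)$. By density the same holds in $L^1(\nu)$. Reversibility gives $(f\nu)Q^m=(Q^mf)\nu$, so the chain converges from every absolutely continuous initial law.

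Split $Q^m(a,\cdot)$ into its absolutely continuous part and its singular part $\rho_{m,a}$, and run the chain further. The triangle inequality and dominated convergence give
$$\Delta(a)\le\int\Delta\,\mathrm d\rho_{m,a}\le s_m(a).$$
In particular $\Delta\le Q\Delta$, and invariance forces equality almost everywhere. So $\Delta$ is rigid and equals a constant $c$ almost everywhere. By invariance again, $Q(a,\{\Delta\ne c\})=0$ for almost every $a$. For almost every $a$ the display then gives $c\le c\,s_1(a)$, whence $c=0$. ∎

A trace $a$ ***reaches*** a non-empty open set $D\subseteq A$ if $Q(a,B)>0$ for every non-null $B\subseteq D$. This implies $s_1(a)<1$. By (7), if all traces in a set reach the same $D$, then every rigid function is almost everywhere constant on that set.

Call $b\in\mathbb X$ ***non-resonant*** if there are $x_1$ and $N$ such that the recurrence in (1), started from $x_0=b$ and $x_1$, has two properties:

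- $[x_1],\dots,[x_L]$ lie in $A$ and have length at most $N$, and $\log w$ is $C^2$ near each of them;
- $\partial x_L^{1..N}/\partial x_1^{1..N}$ is invertible.

The point $b$ itself need not have a supported prefix. This allows the next argument to cross the boundaries between branches.

**Lemma 17.** *Let $Y\subseteq\mathbb X$ be a connected set of non-resonant points, and suppose $\nu$-almost every trace has an extension in $Y$. Then every rigid function is almost everywhere constant, and the chain converges from almost every trace.*

*Proof.* Fix $b\in Y$, with $x_1$ and $N$ as above, and put $n=\tau(x_L)$. In the first $N$ coordinates, $(q_0,q_1)\mapsto(q_0,q_L)$ is a local diffeomorphism near $(b^{1..N},x_1^{1..N})$. Its local inverse is defined on a product $C_0\times D_0$ of open boxes, with $b^{1..N}\in C_0$. Shrink the boxes so that $q_1,\dots,q_L$ keep their supported prefixes in $A$, with unchanged lengths. Put
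$$C_b=\{x:x^{1..N}\in C_0\},\qquad D=\{y^{1..n}:y\in D_0\}.$$

Let $a$ be a supported trace with an extension in $C_b$. With positive probability the iteration from $a$ has $x_0\in C_b$. Given $x_0$, the vector $x_1^{1..N}$ has an everywhere positive density. So for each non-null $B\subseteq D$, with positive probability the iteration does not diverge and $[x_L]\in B$. Since (2) is positive, $a$ reaches $D$.

Thus a rigid $f$ is almost everywhere equal to a constant $c_b$ on the traces with an extension in $C_b$. If $C_b\cap C_{b'}\ne\emptyset$, this open set has positive $\gamma$-measure. By Assumption 3, the supported prefixes of its points have positive $\nu$-measure, so $c_b=c_{b'}$.

Hence $b\mapsto c_b$ is locally constant on $Y$, and therefore constant. Since $\mathbb X$ is second countable, countably many sets $C_b$ cover $Y$. So $f$ is almost everywhere constant and $s_1<1$ almost everywhere. Apply Lem. 16. ∎

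### C.3. Convergence for Generic Step Sizes

Let $w$ be branchwise analytic, and let $O\subseteq\mathbb X$ be the set of sequences with a prefix in some piece. Then $\gamma_\sigma(O)=1$ for all $\sigma\ge1$.

For each $\ell\ge2$, each sequence $j_1,\dots,j_{\ell-1}$ of pieces and each $N\ge\max_in_{j_i}$, apply Prop. 14 with
$$\Omega_i=A_{j_i}\times\mathbb R^{N-n_{j_i}},\qquad V_i(q)=\log w([q]).$$
Let $\mathcal E$ consist of all step sizes $\lambda^{-1/2}$ excluded in these countably many applications. It is countable. Fix $\epsilon\notin\mathcal E$ and $L\ge1$.

For $b\in\mathbb X$, let $\rho_k^b$ be the law of $b+k\epsilon p$, where $p\sim\gamma$. Call $b$ ***admissible*** if $\rho^b_k(O)=1$ for $1\le k\le L$. By Fubini's theorem, $\gamma$-almost every $b$ is admissible. Changing finitely many coordinates of $b$ replaces each $\rho_k^b$ by an equivalent measure, and so preserves admissibility.

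**Lemma 18.** *Let $b$ be admissible, and let $e\in\mathbb X$ have finitely many non-zero coordinates. Run the recurrence in (1) from $x_0=b$ and $x_1=b+e+\epsilon p$, with $p\sim\gamma$. For $1\le k\le L$, the law of $x_k$ is absolutely continuous with respect to $\rho_k^b$, so $x_k\in O$ almost surely. Moreover, $b$ is non-resonant.*

*Proof.* The case $k=1$ is immediate. Suppose that $x_1,\dots,x_{k-1}\in O$ almost surely. It suffices to consider each of the countably many events on which these points have prefixes in prescribed pieces $A_{j_1},\dots,A_{j_{k-1}}$. Choose $N\ge\max_in_{j_i}$ so that $e$ vanishes beyond coordinate $N$.

The event depends only on $p^{1..N}$. On it, $x_k^{1..N}$ is the function $y$ of App. B, with $\ell=k$, evaluated at $x=x_1^{1..N}$. By Prop. 14, its Jacobian is invertible almost everywhere, whatever the value of $b^{1..N}$. So $x_k^{1..N}$ has an absolutely continuous law on this event. The remaining coordinates of $x_k$ are those of $b+k\epsilon p$, and are independent of $p^{1..N}$. This completes the induction.

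Finally, some sequence of pieces $j_1,\dots,j_L$ is followed with positive probability. Take $N$ at least as large as all their dimensions. Then $\partial x_L^{1..N}/\partial x_1^{1..N}$ is invertible almost surely on that event, by Prop. 14, or trivially if $L=1$. So $b$ is non-resonant. ∎

*Proof of Thm. 5.* Choose an admissible sequence, and let $Y$ be the set of all sequences that differ from it in finitely many coordinates. The set $Y$ is convex, hence connected, and every trace has an extension in it. Its points are admissible, and so non-resonant by Lem. 18. By Lem. 17, rigid functions are almost everywhere constant.

Now let $a$ be any supported trace. Admissibility holds $\gamma$-almost surely and does not depend on the coordinates occupied by $a$. So the random extension $x_0$ of $a$ is almost surely admissible. Apply Lem. 18 with $b=x_0$ and $e=\frac{\epsilon^2}2F(x_0)$. It shows that the iteration almost surely does not diverge. It also shows that $[x_L]$ almost surely avoids any given $\nu$-null subset of $\mathsf{Supp}(w)$, since such a set is Lebesgue-null in every dimension.

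Hence $Q(a,\cdot)$ is the sum of an absolutely continuous measure and an atom at $a$. The atom has mass $c<1$, because (2) is positive. By invariance, $Q$ preserves absolute continuity, so $s_m(a)=c^m$. Lem. 16 gives $\Delta(a)=0$. ∎

*Proof of Thm. 7.* Use the force $-\nabla U$, as in Rem. 3(ii). For $L=1$, every point is non-resonant, and Lem. 17 applies with $Y=\mathbb X$. For $L\ge2$, apply Prop. 15 with $N=d$, $\ell=L$ and $V_i=-U$. For almost every $\epsilon$, the set $Y=\{x:x^{1..d}\in Y_{\epsilon^{-2}}\}$ satisfies the hypotheses of Lem. 17. The union over $L$ of the excluded null sets is null. If $U$ is analytic, the proof of Thm. 5 applies with the single piece $\mathbb R^d$. ∎

### C.4. Convergence for Small Step Sizes

*Proof of Thm. 6.* Let $c$ be the centre of the given ball, and let $D$ be the concentric open ball of radius $R/2$. We first show that every $a\in D$ reaches $D$.

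Given $y\in D$, consider the equations
$$q_k=\Big(1-\frac kL\Big)a+\frac kL\,y-\epsilon^2\sum_{i=1}^{L-1}G_{ki}\,\nabla\log w(q_i),\qquad1\le k<L,$$
where $G_{ki}=\min(k,i)\,(L-\max(k,i))/L$. Taking second differences shows that a solution is a leapfrog trajectory with $q_0=a$ and $q_L=y$.

We have $\sum_iG_{ki}=k(L-k)/2\le L^2/8$. So if every $|q_i-c|\le3R/4$, each right-hand side is within $R/2+R/8$ of $c$. Brouwer's fixed point theorem gives a solution inside the given ball.

Consider the open set of $q_1$ for which $q_1,\dots,q_{L-1}$ stay in that ball. On it, $q_1\mapsto q_L$ is locally Lipschitz, and its image contains $D$. Locally Lipschitz maps from $\mathbb R^n$ to $\mathbb R^n$ send null sets to null sets, so every non-null $B\subseteq D$ has a non-null preimage. Since $q_1$ has a positive density and (2) is positive, $Q(a,B)>0$.

Next, for $\nu$-almost every $a$, Lem. 4 gives $[x_k]\in A$ for all $k$, almost surely. Summing (1) yields
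$$x_L=x_0+L\epsilon p+\epsilon^2\Big(\tfrac L2F(x_0)+\sum_{k=1}^{L-1}(L-k)F(x_k)\Big).$$
The first $n$ coordinates of the last term have norm at most $(L\epsilon)^2M/2<R/2$. The Gaussian vector $(x_0+L\epsilon p)^{1..n}$ falls in any neighbourhood of $c$ with positive probability. Hence $Q(a,D)>0$.

Let $f$ be rigid, with sign $\kappa$. By the first part, it equals a constant $c'$ almost everywhere on $D$. By invariance, $Q(a,D\cap\{f\ne c'\})=0$ for almost every $a$. Then (7) and $Q(a,D)>0$ give $f(a)=\kappa c'$ for almost every $a$. So rigid functions are almost everywhere constant, and $s_1<1$ on $D$. Lem. 16 completes the proof. ∎

## D. Examples

*Proof of Prop. 9.* For $1\le j\le m$, choose pairwise disjoint open intervals $I_{j,m}$ within distance $\min(\epsilon_j^2,\frac14)$ of $m+\frac12$. We will choose heights $1=H_0\le H_1\le\cdots$ and widths $0<\delta_m<1/(4H_m)$. Put
$$w(q)=\begin{cases}\exp\big(-(q-m-\frac12)^2/\epsilon_j^2\big)&\text{if }q\in I_{j,m},\\ H_m&\text{if }|q-m|<\delta_m,\ m\ge1,\\ 1&\text{otherwise,}\end{cases}$$
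with force zero at the break points.

This function is branchwise analytic and satisfies Assumptions 1–3. Its force is bounded by $2$ and vanishes on the negative half-line, so Thm. 6 applies with arbitrarily large $R$. The force does not depend on the heights or widths. Hence neither the trajectory nor the ratio $\chi>0$ of Gaussian densities in (2) depends on them.

Start at an integer $m\ge j$ with step size $\epsilon_j$, and write $x_k$ for the first coordinate. If $x_1\in I_{j,m}$, then
$$x_2=2x_1-m-2\big(x_1-m-\tfrac12\big)=m+1.$$
So $Q(m,\{m+1\})\ge\eta_m$, where
$$\eta_m=\min_{j\le m}\mathbb E\big[\min(1,\chi)\,\mathbf 1\{x_1\in I_{j,m}\}\big]>0.$$

By dominated convergence, we can choose the heights successively so that, from $m$ and for all $j\le m$,
$$\mathbb E\min(1,\chi H_{m-1}/H_m)\le2^{-m}\eta_m.$$
Then choose each $\delta_k$ so small that, from $m$ and for all $j\le m\le k$,
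$$\mathbb P(0<|x_2-k|<\delta_k)\le2^{-k}\eta_m.$$

Outside the intervals $|q-k|<\delta_k$ with $k\ge m$, we have $w\le H_{m-1}$. So the probability of moving from $m$ to anything other than an integer $k\ge m$ is at most $3\cdot2^{-m}\eta_m$. The first move out of $m$ therefore goes to a larger integer with probability at least $(1+3\cdot2^{-m})^{-1}$.

Started from $j$ with step size $\epsilon_j$, the chain thus stays in the integers forever with probability at least $\prod_{m\ge1}(1+3\cdot2^{-m})^{-1}>0$. The integers are $\nu$-null, so the chain does not converge from $j$. ∎
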